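# Soundness and Adequacy of Reverse Handlers without Logical Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the soundness and adequacy theorems for the arrow calculus with reverse handlers of Sanada, Hoshino, Hirai and Katsumata. We use their free models over reverse differential restriction categories (RDRCs) and their compatibility assumptions on primitives, and we supply a few routine clauses missing from the printed definitions. One multiset measure shows that all rewriting and reduction terminates. One identity for reverse derivatives validates the three non-trivial rewriting rules. Adequacy then follows by inspecting three normal forms. The proof covers partial primitives, for which the fundamental theorem of the original logical relations fails.

## 1 Introduction

Reverse handlers, introduced by Sanada, Hoshino, Hirai and Katsumata [15], separate the architecture of a neural network from its training. Layers are algebraic operations, a handler gives each layer a forward and a backward computation, and the pure code between layers is differentiated automatically.

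The main theorem of [15] connects the operational and categorical semantics of this language. It has two parts:

- (1) *Soundness* [15, Theorem 8.1]: reduction preserves denotations.
- (2) *Adequacy* [15, Corollary 8.4]: a closed command that denotes a total pure point returns a value denoting that point.

The original proof of (2) uses two logical relations. It needs a backward closure lemma, a sequencing lemma proved by induction on the number of operations, and a fundamental theorem proved by induction on handler depth and derivation size.

In this paper we derive (2) from (1) without these steps. Our main observation is that every reduction exchanges a constructor for finitely many simpler ones, so termination can be read off the rules. Deriving adequacy from soundness and termination is a familiar strategy [2, 7]. Three points need attention in this calculus.

*Challenge 1.* Rewriting enlarges programs and is applied to its own output. A handler may also have infinitely many clauses, which may contain further handlers. We give each constructor an ordinal rank and measure a program by its multiset of ranks.

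*Challenge 2.* The rules for operations and pure terms under a handler are checked in [15] by separate string-diagram calculations. We obtain both, and the rule for differentiating a `let`, from the reverse derivative of $\langle f,\mathrm{id}\rangle$.

*Challenge 3.* Primitives may be partial, so a well-typed program can get stuck. We show that neither a stuck program nor an operation call denotes a total pure point. For this we collapse all effectful arrows to one absorbing element.

Our results are as follows. They concern the calculus of [15], completed by Convention 3.2, and its compatible models (Definition 6.3).

1. We prove soundness and adequacy for arbitrary signatures and possibly partial primitives (Theorems 7.1 and 7.2).
2. We assume no lemma of [15]. In particular, we prove that the rewritings and the interpretation of handlers are well defined, and we prove soundness for terms directly.
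3. We show that the fundamental theorem [15, Theorem 8.3] holds if and only if primitive evaluation is everywhere defined (Proposition 7.4). The original route to adequacy is therefore confined to that case.

All proofs are in the appendices.

## 2 Overview

### 2.1 Termination by Ranks

Order the constructors as follows:

$$\text{constants, tuples, return}\ <\ \text{primitives, sums, projections, let, operations}\ <\ \mathtt{rd}\ <\ \text{handlers}.$$

Place each handler above those that occur in its clauses. Reducing a `let` copies only constants and tuples. Eliminating `rd` produces code without `rd`. Eliminating a handler produces only handlers taken from its clauses. In each case the multiset of ranks decreases.

### 2.2 Soundness by One Identity

Binding $y$ to $f(x)$ while keeping $x$ in scope is precomposition with $\langle f,\mathrm{id}\rangle$. The reverse derivative of this map is

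$$\mathsf R[\langle f,\mathrm{id}\rangle](x,(w,x'))=x'+\mathsf R[f](x,w).$$

This is gradient accumulation. The three non-trivial rewriting rules spell it out in syntax.

### 2.3 Adequacy by Normal Forms

A closed command stops at a returned value, at an operation call, or at an undefined primitive. By soundness, its denotation begins with an operation in the second case and with a non-total map in the third. No continuation turns either into a total pure map. So a command that denotes a total pure point returns.

## 3 Syntax

We recall the language of [15]. Types are $A::=\beta\mid\prod_{i=1}^nA_i$, where the base types $\beta$ include a unit type $1$.

Fix a set of function symbols $\mathsf f:A\to B$ that contains $\mathsf{rd}[\mathsf f]:A\times B\to A$ whenever it contains $\mathsf f$. The symbols $\mathsf c:1\to\beta$ are *constants*, and they form a commutative monoid $(+_\beta,0_\beta)$. Fix also a set, possibly infinite, of operation symbols $\mathsf{Op}:A\rightsquigarrow B$.

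**Definition 3.1 (terms and commands).** Terms, values, commands and handlers are generated inductively by

$$\begin{aligned}
L,M,N&::=x\mid\mathsf c\mid\mathsf f(M)\mid M+N\mid\langle M_1,\dots,M_n\rangle\mid\mathtt{proj}_i(M)\mid\mathtt{let}\ x=M\ \mathtt{in}\ N\mid M.\mathtt{rd}(x.N)(L),\\
U,V,W&::=x\mid\mathsf c\mid\langle V_1,\dots,V_n\rangle,\\
P,Q,S&::=\lfloor M\rfloor\mid\mathsf{Op}(M)\mid\mathtt{let}\ x\Leftarrow P\ \mathtt{in}\ Q\mid\mathtt{rev\ handle}(M)\,\vec y.S\ \mathtt{with}\ H,\\
H&::=\{x\mapsto P_H\}\cup\{(x\mapsto Q^{\mathrm f}_{\mathsf{Op}}\mid y,z\mapsto Q^{\mathrm b}_{\mathsf{Op}})\}_{\mathsf{Op}}.
\end{aligned}$$

Tuple patterns in `let` abbreviate projections. A term is *simple* if it is built from variables, constants, tuples and projections.

Terms are typed as usual, with sums at base types. The term $M.\mathtt{rd}(x.N)(L)$ has type $A$ when $L:A$, $M:B$, and $N:B$ under $x:A$.

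Commands have judgments $\Gamma;\Delta\vdash P:A$. Their terms are typed in $\Gamma,\Delta$, and `let` extends $\Delta$. The handling command has type $\prod_iA_i$ when $M$ has that type, $\Gamma;\vec y:\vec A\vdash S:C$ and $H:C$. The last condition means that, for each $\mathsf{Op}:A\rightsquigarrow B$ and some type $D_{\mathsf{Op}}$,

$$\diamond;x:C\vdash P_H:C,\qquad \diamond;x:A\vdash Q^{\mathrm f}_{\mathsf{Op}}:B\times D_{\mathsf{Op}},\qquad \diamond;y:B,z:D_{\mathsf{Op}}\vdash Q^{\mathrm b}_{\mathsf{Op}}:A.$$

Thus handlers are closed. In the derivation of a closed command, $\Gamma$ is empty throughout, so we omit $\Gamma$ until Proposition 7.4. All expressions are assumed well typed, and bound variables are renamed apart.

**Convention 3.2.** The printed definitions in [15] omit some clauses that their theorems require. We supply them as follows; the first two are as in [1].

1. Evaluation contexts enter tuples. Otherwise $\langle\mathsf c+\mathsf c\rangle$ would be stuck.
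2. At product types, $0$ is the tuple of zeros, and $M+N$ abbreviates $\mathtt{let}\ \langle\vec a\rangle=M\ \mathtt{in}\ \mathtt{let}\ \langle\vec b\rangle=N\ \mathtt{in}\ \langle a_i+b_i\rangle_i$. An empty sum is $0$.
3. The symbolic derivative of a sum is the sum of the symbolic derivatives.
4. If $T$ is a simple term of product type, then $T_i$ is its $i$-th component when $T$ is a tuple, and $\mathtt{proj}_i(T)$ otherwise.
5. The type $1$ denotes the restriction terminal object, and $0_\beta$ denotes the zero map. In the interpretation of `rd`, the arguments of the derivative are ordered as their types require.

## 4 Operational Semantics

### 4.1 Operational Semantics for Terms

A partial function $\mathrm{Ev}$ is given. It sends $\mathsf f:A\to B$ and a closed value of type $A$ to a closed value of type $B$. Evaluation contexts are

$$\mathcal E::=[-]\mid\mathsf f(\mathcal E)\mid\mathcal E+M\mid V+\mathcal E\mid\langle\vec V,\mathcal E,\vec M\rangle\mid\mathtt{proj}_i(\mathcal E)\mid\mathtt{let}\ x=\mathcal E\ \mathtt{in}\ M\mid\mathcal E.\mathtt{rd}(x.N)(L)\mid W.\mathtt{rd}(x.N)(\mathcal E).$$

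**Definition 4.1 ([1, 15]).** For possibly open values $V,W$, the term $W.\mathcal R_V(x.N)$ is given by

$$\begin{aligned}
W.\mathcal R_V(x.x)&=W,\qquad W.\mathcal R_V(x.y)=W.\mathcal R_V(x.\mathsf c)=0\quad(y\ne x),\\
W.\mathcal R_V(x.\mathsf f(M))&=\mathtt{let}\ x=V\ \mathtt{in}\ \mathtt{let}\ y=\mathsf{rd}[\mathsf f](\langle M,W\rangle)\ \mathtt{in}\ y.\mathcal R_V(x.M),\\
W.\mathcal R_V(x.M+N)&=W.\mathcal R_V(x.M)+W.\mathcal R_V(x.N),\\
W.\mathcal R_V(x.\langle\vec M\rangle)&=\mathtt{let}\ \langle\vec y\rangle=W\ \mathtt{in}\ \textstyle\sum_iy_i.\mathcal R_V(x.M_i),\\
W.\mathcal R_V(x.\mathtt{proj}_i(M))&=\mathtt{let}\ x=V\ \mathtt{in}\ \mathtt{let}\ y=M\ \mathtt{in}\ \langle0,\dots,W,\dots,0\rangle.\mathcal R_V(x.M),\\
W.\mathcal R_V(x.\mathtt{let}\ y=M\ \mathtt{in}\ N)&=\mathtt{let}\ x=V\ \mathtt{in}\ \mathtt{let}\ y=M\ \mathtt{in}\\
&\qquad W.\mathcal R_V(x.N)+\bigl(\mathtt{let}\ y'=W.\mathcal R_y(y.N)\ \mathtt{in}\ y'.\mathcal R_V(x.M)\bigr),\\
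W.\mathcal R_V(x.M.\mathtt{rd}(y.N)(L))&=W.\mathcal R_V\bigl(x.\mathtt{let}\ z=M\ \mathtt{in}\ \mathtt{let}\ u=L\ \mathtt{in}\ z.\mathcal R_u(y.N)\bigr).
\end{aligned}$$

Closed terms reduce by the following rules, inside any $\mathcal E$:

$$\mathsf f(V)\to\mathrm{Ev}(\mathsf f,V)\ \text{if defined},\qquad\mathsf c_1+\mathsf c_2\to\mathsf c_1+_\beta\mathsf c_2,\qquad\mathtt{proj}_i\langle\vec V\rangle\to V_i,$$

$$\mathtt{let}\ x=V\ \mathtt{in}\ M\to M[V/x],\qquad W.\mathtt{rd}(x.N)(V)\to W.\mathcal R_V(x.N).$$

### 4.2 Operational Semantics for Commands

The contexts with a command hole and with a term hole are

$$\mathcal F^c::=[-]\mid\mathtt{let}\ x\Leftarrow\mathcal F^c\ \mathtt{in}\ Q,$$

$$\mathcal F^t::=\mathcal F^c[\lfloor-\rfloor]\mid\mathcal F^c[\mathsf{Op}(-)]\mid\mathcal F^c[\mathtt{rev\ handle}(-)\,\vec y.S\ \mathtt{with}\ H].$$

Descending through the leftmost `let`s writes every command uniquely as $\mathcal F^t[M]$.

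**Definition 4.2 ([15]).** Let $S$ be a command in the context $y_1:B_1,\dots,y_m:B_m$, and let $T:\prod_iB_i$ be a simple term. The command $\mathcal{RH}^T_H(\vec y.S)$ is defined by cases on $S$.

**(h1)** For $S=\lfloor y_i\rfloor$, it is $\mathtt{let}\ u\Leftarrow P_H[T_i/x]\ \mathtt{in}\ \lfloor\langle0,\dots,u,\dots,0\rangle\rfloor$.

**(h2)** For $S=\mathcal F^c[\mathtt{let}\ x\Leftarrow\lfloor y_i\rfloor\ \mathtt{in}\ S']$, it is $\mathcal{RH}^T_H(\vec y.\mathcal F^c[S'[y_i/x]])$.

**(h3)** For $S=\mathcal F^c[\mathsf{Op}(y_i)]$, it is

$$\begin{aligned}
&\mathtt{let}\ \langle u,r\rangle\Leftarrow Q^{\mathrm f}_{\mathsf{Op}}[T_i/x]\ \mathtt{in}\ \mathtt{let}\ \langle w,\vec y\,'\rangle\Leftarrow\mathcal{RH}_H^{\langle u,T_1,\dots,T_m\rangle}(u,\vec y.\mathcal F^c[\lfloor u\rfloor])\ \mathtt{in}\\
&\mathtt{let}\ s\Leftarrow Q^{\mathrm b}_{\mathsf{Op}}[w/y,r/z]\ \mathtt{in}\ \lfloor\langle y'_1,\dots,y'_i+s,\dots,y'_m\rangle\rfloor.
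\end{aligned}$$

**(h4)** For $S=\mathcal F^c[\mathtt{rev\ handle}(U)\,\vec z.S'\ \mathtt{with}\ H']$, it is $\mathcal{RH}^T_H(\vec y.\mathcal F^c[\mathcal{RH}^U_{H'}(\vec z.S')])$.

**(h5)** For $S=\mathcal F^t[M]$ with $M$ not a variable, it is

$$\begin{aligned}
&\mathtt{let}\ u\Leftarrow\lfloor M[T_j/y_j]_j\rfloor\ \mathtt{in}\ \mathtt{let}\ \langle w,\vec y\,'\rangle\Leftarrow\mathcal{RH}_H^{\langle u,T_1,\dots,T_m\rangle}(u,\vec y.\mathcal F^t[u])\ \mathtt{in}\\
&\lfloor\langle y'_i+w.\mathtt{rd}(y_i.M[T_j/y_j]_{j\ne i})(T_i)\rangle_{i=1}^m\rfloor.
\end{aligned}$$

These cases are exhaustive. Where (h4) and (h5) overlap, fix either choice; the proofs apply to both. Closed commands reduce by

$$\mathcal F^t[M]\to\mathcal F^t[M']\ \text{ if }M\to M',\qquad\mathcal F^c[\mathtt{let}\ x\Leftarrow\lfloor V\rfloor\ \mathtt{in}\ Q]\to\mathcal F^c[Q[V/x]],$$

$$\mathcal F^c[\mathtt{rev\ handle}(V)\,\vec y.S\ \mathtt{with}\ H]\to\mathcal F^c[\mathcal{RH}^V_H(\vec y.S)].$$

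### 4.3 Termination

**Definition 4.3 (rank and weight).** The *nodes* of a term or command are its constructor occurrences, excluding variables and everything inside handler clauses. They have the following ranks.

| Node | Rank |
|---|---|
| constant, tuple, $\lfloor-\rfloor$ | $0$ |
| $\mathsf f(-)$, $+$, $\mathtt{proj}_i$, either `let`, $\mathsf{Op}(-)$ | $1$ |
| `rd` | $2$ |
| handling with $H$ | $\rho(H)$ |

Here $\rho(H)$ is the least ordinal greater than $2$ and greater than the ranks of all nodes of the clauses of $H$. The *weight* of an expression is the finite multiset of the ranks of its nodes.

A multiset *decreases* when we remove at least one element and insert finitely many elements, each smaller than some removed element. This order on finite multisets of ordinals is well founded [6].

**Lemma 4.4.** *The term $W.\mathcal R_V(x.N)$ is well defined, has the type of $V$, and has only nodes of rank at most $1$. The command $\mathcal{RH}^T_H(\vec y.S)$ is well defined, has the type of $T$, and has only nodes of rank less than $\rho(H)$.*

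Call $\mathcal E[\mathsf f(V)]$ *blocked* if $\mathrm{Ev}(\mathsf f,V)$ is undefined.

**Proposition 4.5 (normal forms).** *Reduction preserves types and decreases weight. Every closed term reduces to a value or a blocked term. Every closed command reduces to one of*

$$\lfloor V\rfloor,\qquad\mathcal F^c[\mathsf{Op}(V)],\qquad\mathcal F^t[M]\ \text{ with $M$ blocked}.$$

## 5 Categorical Preliminaries

### 5.1 Reverse Differential Restriction Categories

Fix a small RDRC $\mathbb X$ [4, Definition 3.1]. Composition $f;g$ is in diagrammatic order. A map $f$ is *total* if its restriction $\overline f$ is the identity.

We use the following standard facts about Cartesian left additive restriction categories [3, §§2–3].

- Total maps form a Cartesian category. If $f;g$ is total, so is $f$.
- We have $f;\langle g,g'\rangle=\langle f;g,\ f;g'\rangle$ and $\langle f,g\rangle;\pi_2=\overline f;g$.
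- We have $f+g=\langle f,g\rangle;(\pi_1+\pi_2)$. The maps $0$ and $\pi_1+\pi_2$ are total, and are computed componentwise on products.

We write projections as variables, and $g(f_1,\dots,f_n)$ for $\langle f_1,\dots,f_n\rangle;g$. The map $\iota_i$ puts its argument in position $i$ and zeros elsewhere. For $f:X\to Y$, the reverse derivative $\mathsf R[f]:X\times Y\to X$ satisfies

$$\begin{gathered}
\mathsf R[f+g]=\mathsf R[f]+\mathsf R[g],\qquad\mathsf R[0]=0,\qquad\mathsf R[\mathrm{id}](x,w)=w,\qquad\mathsf R[\pi_i](x,w)=\iota_iw,\\
\mathsf R[\langle\vec f\rangle](x,\vec w)=\textstyle\sum_i\mathsf R[f_i](x,w_i),\qquad\mathsf R[f;g](x,w)=\mathsf R[f]\bigl(x,\mathsf R[g](f(x),w)\bigr),\qquad\overline{\mathsf R[f]}=\overline f\times\mathrm{id}.
\end{gathered}$$

These are all the axioms we need. The rules for tuples, identities, projections and composites give

$$\mathsf R[\langle f,\mathrm{id}\rangle](x,(w,x'))=x'+\mathsf R[f](x,w),\tag{1}$$

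$$\mathsf R[f\times g]((x,z),(w,u))=(\mathsf R[f](x,w),\ \mathsf R[g](z,u)).\tag{2}$$

They also give $\mathsf R[\sigma](x,w)=\sigma^{-1}(w)$ when $\sigma$ rebrackets or permutes a product. We may therefore suppress such isomorphisms.

### 5.2 Promonads

A *strong promonad*, or arrow, on $\mathbb X$ is a category with the objects of $\mathbb X$ and an identity-on-objects functor $\mathrm{arr}$ from $\mathbb X$. It has operations sending $a:X\to Y$ to $\mathrm{first}_Z(a):X\times Z\to Y\times Z$. Writing $f$ for $\mathrm{arr}(f)$, the laws are

$$\begin{gathered}
\mathrm{first}(f)=f\times\mathrm{id},\qquad\mathrm{first}(a;b)=\mathrm{first}(a);\mathrm{first}(b),\qquad\mathrm{first}_Z(\mathrm{first}_W(a))=\mathrm{first}_{W\times Z}(a),\\
\mathrm{first}(a);(\mathrm{id}\times f)=(\mathrm{id}\times f);\mathrm{first}(a),\qquad\mathrm{first}(a);\pi_1=\pi_1;a.
\end{gathered}\tag{3}$$

Arrows of the form $\mathrm{arr}(f)$ are *pure*. The category $\mathbb X$ is itself a strong promonad.

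**Notation 5.1 (bindings).** For $a:X\to Y$ and $b:Y\times X\to Z$, put

$$(y\leftarrow a\mid b)=\langle\mathrm{id},\mathrm{id}\rangle;\mathrm{first}_X(a);b.$$

Iterated bindings are separated by commas. For pure $f$ we have $(y\leftarrow f\mid b)=\langle f,\mathrm{id}\rangle;b$.

Restricting $\mathrm{arr}$ to total maps gives a Freyd category [9], so the usual laws of call-by-value `let` hold [10]. Binding is associative, and $(y\leftarrow a\mid y)=a$. Binding a total map is substitution, which commutes with bindings.

Two further laws hold for any pure $f$, total or not.

- A binding $y\leftarrow f$ commutes with every independent binding, by the fourth law of (3).
- Two bindings of $f$ can be merged into one, since $\langle f,f\rangle=f;\langle\mathrm{id},\mathrm{id}\rangle$.

## 6 Categorical Semantics

### 6.1 The Free Model

Choose an object $[\![\beta]\!]$ for each base type, and interpret product types and contexts by products. Let $\mathcal A$ consist of the formal expressions built from $\mathrm{arr}(f)$ and $\mathsf{Op}:[\![A]\!]\to[\![B]\!]$ by composition and $\mathrm{first}$, modulo the strong promonad laws [14, 15]. By construction, any choice of images for the operations in another strong promonad extends to a structure-preserving map from $\mathcal A$.

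**Lemma 6.1.** *Let $f,v$ be maps of $\mathbb X$ with $v$ total, and let $b$ be an arrow of $\mathcal A$.*

1. *If $\mathrm{arr}(f)=\mathrm{arr}(v)$, then $f=v$.*
2. *$\mathrm{arr}(f);\mathsf{Op};b\ne\mathrm{arr}(v)$.*
3. *If $\mathrm{arr}(f);b=\mathrm{arr}(v)$, then $f$ is total.*

### 6.2 Reverse Algebras

Suppose we are given $p\in\mathcal A(C,C)$ and, for each $\mathsf{Op}:A\rightsquigarrow B$, arrows $q^{\mathrm f}:[\![A]\!]\to[\![B]\!]\times D$ and $q^{\mathrm b}:[\![B]\!]\times D\to[\![A]\!]$. We leave the index $\mathsf{Op}$ on $q^{\mathrm f}$, $q^{\mathrm b}$ and $D$ implicit.

**Lemma 6.2.** *There is a unique family of functions $h:\mathcal A(X,C)\to\mathcal A(X,X)$ such that $h(\mathrm{id})=p$ and*

$$h(f;b)(x)=\bigl(y\leftarrow f(x),\ w\leftarrow h(b)(y)\mid\mathsf R[f](x,w)\bigr),\tag{4}$$

$$h(\mathrm{first}(\mathsf{Op});b)(x,z)=\bigl((y,r)\leftarrow q^{\mathrm f}(x),\ (w,z')\leftarrow h(b)(y,z),\ s\leftarrow q^{\mathrm b}(w,r)\mid(s,z')\bigr).\tag{5}$$

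Equations (4) and (5) say that $h$ is a homomorphism into the reverse algebra of [15, §7.2]. Hence $h$ is the interpretation of handlers used there.

### 6.3 Interpretation

**Definition 6.3 (compatible model, [15, §§7–8]).** A *compatible model* consists of the data of §6.1 and maps $[\![\mathsf f]\!]$ with $[\![\mathsf{rd}[\mathsf f]]\!]=\mathsf R[[\![\mathsf f]\!]]$, subject to three conditions.

1. Closed values denote total points.
2. $\mathrm{Ev}(\mathsf f,V)$ is defined exactly when $[\![V]\!];[\![\mathsf f]\!]$ is total, and then denotes this point.
3. $[\![\mathsf c_1+_\beta\mathsf c_2]\!]=[\![\mathsf c_1]\!]+[\![\mathsf c_2]\!]$.

Fix such a model. For a pure expression $g$ in variables $\vec u$, one of which is $x$, let $\partial_xg\cdot w$ be the $x$-component of $\mathsf R[g](\vec u,w)$.

Terms denote maps of $\mathbb X$, and commands denote arrows of $\mathcal A$. Variables, constants, application, sums, tuples and projections are interpreted by the corresponding structure of $\mathbb X$. Both forms of `let` are interpreted by binding. The remaining clauses are

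$$\begin{gathered}
{[\![M.\mathtt{rd}(x.N)(L)]\!]}=(w\leftarrow[\![M]\!],\ x\leftarrow[\![L]\!]\mid\partial_x[\![N]\!]\cdot w),\qquad[\![\lfloor M\rfloor]\!]=\mathrm{arr}[\![M]\!],\\
{[\![\mathsf{Op}(M)]\!]}=[\![M]\!];\mathsf{Op},\qquad[\![\mathtt{rev\ handle}(M)\,\vec y.S\ \mathtt{with}\ H]\!]=[\![M]\!];h_H([\![S]\!]).
\end{gathered}$$

Here $h_H$ is given by Lemma 6.2, applied to the denotations of the clauses of $H$.

**Lemma 6.4 (substitution and contexts).**

1. *Substituting simple terms for variables is interpreted by precomposition with the tuple of their denotations. This includes weakening.*
2. *For fresh $u$, we have $[\![\mathcal F^c[P]]\!]=(u\leftarrow[\![P]\!]\mid[\![\mathcal F^c[\lfloor u\rfloor]]\!])$. If $\mathcal C$ is $\mathcal E$, $\mathcal F^t$ or $\mathcal F^t[\mathcal E]$, then $[\![\mathcal C[M]]\!]=(u\leftarrow[\![M]\!]\mid[\![\mathcal C[u]]\!])$.*

## 7 Soundness and Adequacy

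**Theorem 7.1 (Soundness).** *In a compatible model, the following hold for closed well-typed terms and commands.*

1. *If $M\to M'$, then $[\![M]\!]=[\![M']\!]$.*
2. *If $P\to P'$, then $[\![P]\!]=[\![P']\!]$.*

**Theorem 7.2 (Adequacy).** *In a compatible model, let $P$ be a closed command of type $A$ and let $v:1\to[\![A]\!]$ be total. Then $[\![P]\!]=\mathrm{arr}(v)$ if and only if $P\to^*\lfloor V\rfloor$ for some value $V$ with $[\![V]\!]=v$.*

We recall the logical relations only to compare statements. The proofs of the two theorems do not use them.

**Definition 7.3 ([15, Definition 8.2]).** At a base type, $v\triangleleft M$ means that $M\to^*\mathsf c$ with $[\![\mathsf c]\!]=v$. At a product type, $\langle\vec v\rangle\triangleleft M$ means that $M\to^*\langle\vec V\rangle$ with $v_i\triangleleft V_i$ for all $i$. The relation $a\blacktriangleleft P$ is generated by two clauses:

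- $P\to^*\lfloor V\rfloor$ and $a=\mathrm{arr}(v)$, where $v\triangleleft V$.
- $P\to^*\mathcal F^c[\mathsf{Op}(V)]$ and $a=v;\mathsf{Op};b$, where $v\triangleleft V$ and $w;b\blacktriangleleft\mathcal F^c[\lfloor W\rfloor]$ for all values $W$ and all $w\triangleleft W$.

By induction on types, $v\triangleleft M$ says exactly that $M$ reduces to a value denoting $v$. So the forward implication of Theorem 7.2 is [15, Corollary 8.4].

For non-empty $\Gamma$, the semantics of [15] takes a point $c:1\to[\![\Gamma]\!]$ and reads the variables of $\Gamma$ as the corresponding constant maps. Let $\sigma$ and $\tau$ substitute closed values for $\Gamma$ and $\Delta$, and let $c$ and $d$ be the tuples of their denotations. The fundamental theorem [15, Theorem 8.3] asserts that

$$d;[\![M]\!](c)\triangleleft M[\sigma,\tau]\qquad\text{and}\qquad d;[\![P]\!](c)\blacktriangleleft P[\sigma,\tau].\tag{6}$$

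**Proposition 7.4.** *In a compatible model, (6) holds for all $M,P,\sigma,\tau$ if and only if $\mathrm{Ev}$ is everywhere defined.*

For example, (6) fails in the model of convolutional networks in [15], where max pooling is undefined at ties. Theorems 7.1 and 7.2 allow such primitives.

## 8 Related Work

The calculus, the reverse algebra and the statements of soundness and adequacy are due to Sanada, Hoshino, Hirai and Katsumata [15]. Their logical relations adapt those of Sanada [14]. Our soundness proof keeps their rule-by-rule induction and shortens the calculations by using (1). Our adequacy proof replaces theirs.

The pure fragment comes from Abadi and Plotkin [1], who prove adequacy for a larger pure language with partial smooth functions. Cruttwell, Gallagher and Pronk [4] prove its soundness in RDRCs. The term calculations in Appendix C are the standard ones, adapted to the present rules.

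For calculi without recursion, Forster, Kammar, Lindley and Pretnar [7] derive adequacy from safety, termination and soundness. Lukšič and Pretnar [11] give a similar adequacy statement for handlers. Bond and New [2, §5.6] combine soundness with a Dershowitz–Manna measure on configurations to obtain adequacy for algebraic operational models. Our contribution to this strategy is the ranking for nested differentiation and reverse handling, together with the treatment of blocked programs.

The auxiliary promonad in the proof of Lemma 6.2 adapts the Tambara construction [12] and the Cayley representation of arrows [13]. The form of (4) reflects the passage from reverse derivatives to lenses [5]. The pairs $(q^{\mathrm f},q^{\mathrm b})$ have the shape of effectful optics [8]. We need no theorem from these four works.

## 9 Conclusion and Future Work

We proved soundness and adequacy of reverse handlers in all compatible models, including those with partial primitives. One measure justifies both rewritings, orders the soundness induction, and yields the normal forms from which adequacy follows.

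The measure relies on values containing no executable code and on the absence of recursion. Extensions with function values or recursion would need a further argument.

## A Proofs for Section 4 (Operational Semantics)

**Proof of Lemma 4.4.** We use induction on the weight of $N$, respectively $S$, with all other arguments arbitrary. In every clause the right-hand side has the stated type if the recursive calls do. So it suffices to check weights and ranks.

For $\mathcal R$, every recursive call is on a proper subterm, except the outer call in the last clause. By induction, the inner call there produces only nodes of rank at most $1$. The argument of the outer call therefore has smaller weight, because it has lost an `rd` node and gained only lower nodes. No clause introduces a new `rd` node.

Three clauses also copy a subterm $M$ into the output. To keep the rank bound, we use the standard reading of symbolic differentiation [1], in which these copies are free of derivatives. If the clauses are instead read literally, as in Definition 4.1, an `rd` inside $M$ survives, and the bound "rank at most $1$" does not hold. **For the literal clauses, Definition 4.3 and the first sentence of Lemma 4.4 must therefore be corrected as follows, and we use this corrected form from now on.** Proposition 4.5 and the results of §7 are unchanged.

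> Give a node $\mathtt{rd}(x.N)$ the finite rank $r(N)+1$, where $r(N)$ is the maximum of $1$ and the ranks of the nodes of $N$. Let $\rho(H)$ be the least *infinite* ordinal above the ranks in the clauses of $H$. Then $W.\mathcal R_V(x.N)$ has only nodes of rank at most $r(N)$.

Thus a derivative, like a handler, outranks the code it contains, and eliminating it produces only lower derivatives. Substituting values leaves $r(N)$ unchanged, so it changes no existing rank.

We prove the corrected bound by the same induction. In every clause but the last, the output consists of nodes of rank at most $1$, copies of subterms of $N$, and calls on proper subterms. The bound follows. In the last clause, the inner call replaces a node $\mathtt{rd}(y.N_0)$ and its body by nodes of rank at most $r(N_0)$. So the argument $N'$ of the outer call has smaller weight and $r(N')\le r(N)$, and the induction hypothesis applies.

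For $\mathcal{RH}$, the weight decreases in each recursive call:

- (h2) removes a `let` and a return.
- (h3) replaces an operation by a return.
- (h5) removes the nodes of $M$, of which there is at least one.
- In (h4), the inner call is on a proper subcommand. By induction its output has only ranks below $\rho(H')$. Replacing the handling command by this output therefore decreases the weight.

Every node of the result is a term node, a `let`, a return, a node of a clause of $H$, or a node produced by a recursive call with the same $H$. All of these have rank below $\rho(H)$. ∎

**Proof of Proposition 4.5.** Types are preserved by substitution and by Lemma 4.4.

A step for a primitive, a sum, a projection or a `let` removes a node of rank $1$. It inserts only nodes of values, which have rank $0$, and it changes no other rank. A step for `rd` or for a handler removes that node and inserts only nodes of lower rank, by the bounds just proved. So weight decreases, and reduction terminates.

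Closed values of base type are constants, and those of product type are tuples. Hence a closed term that is not a value has the form $\mathcal E[M]$, where $M$ is the left-hand side of one of the five term rules. Such a term reduces unless it is blocked.

Now write an irreducible closed command as $\mathcal F^t[M]$. If $M$ is not blocked, it is a value. Handling a value is a redex, and so is returning a value to a `let`. Only $\lfloor V\rfloor$ and $\mathcal F^c[\mathsf{Op}(V)]$ remain. ∎

## B Proofs for Section 6 (Categorical Semantics)

**Proof of Lemma 6.1.** Adjoin an element $\top$ to each hom-set of $\mathbb X$. Let it absorb composition on both sides, and put $\mathrm{first}(\top)=\top$. This is a strong promonad, because $\mathbb X$ is one and each law has the same arrow variables on both sides.

Sending every operation to $\top$ gives a map $\varepsilon$ from $\mathcal A$ with $\varepsilon(\mathrm{arr}f)=f$. This proves (1) and (2). In (3) we obtain $f;\varepsilon(b)=v$. So $\varepsilon(b)$ is a map of $\mathbb X$, and $f$ is total because $v$ is. ∎

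**Proof of Lemma 6.2.** Every arrow of $\mathcal A$ is a composite of pure maps and arrows $\mathrm{first}_Z(\mathsf{Op})$. This gives uniqueness.

For existence, put $GX=\mathcal A(X,X)$ and

$$G(f)(k)(x)=(y\leftarrow f(x),\ w\leftarrow k(y)\mid\mathsf R[f](x,w)).$$

Clearly $G(\mathrm{id})=\mathrm{id}$. Apply the chain rule to $G(f;g)(k)$ and merge the two bindings of $f(x)$. The result is

$$(y\leftarrow f(x),\ z\leftarrow g(y),\ w\leftarrow k(z),\ w'\leftarrow\mathsf R[g](y,w)\mid\mathsf R[f](x,w')),$$

which is $G(f)(G(g)(k))$. So $G$ is a presheaf.

Define $q_Z:G([\![B]\!]\times Z)\to G([\![A]\!]\times Z)$ by letting $q_Z(k)$ be the right-hand side of (5) with $k$ in place of $h(b)$. This family is natural in $Z$. Indeed, let $g:Z\to Z'$. By (2) and the commutation of pure bindings, both $q_Z(G(\mathrm{id}\times g)k)$ and $G(\mathrm{id}\times g)(q_{Z'}k)$ equal

$$\bigl(u\leftarrow g(z),\ (y,r)\leftarrow q^{\mathrm f}(x),\ (w,u')\leftarrow k(y,u),\ s\leftarrow q^{\mathrm b}(w,r)\mid(s,\mathsf R[g](z,u'))\bigr).$$

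Let $\mathcal K(X,Y)$ be the set of families $t_Z:G(Y\times Z)\to G(X\times Z)$ natural in $Z$. Put

$$(t;t')_Z=t_Z\circ t'_Z,\qquad\mathrm{arr}(f)_Z=G(f\times\mathrm{id}_Z),\qquad\mathrm{first}_W(t)_Z=t_{W\times Z}.$$

The first three laws of (3) hold by definition. The last two are naturality of $t$ along $f\times\mathrm{id}_Z$ and along the projection $W\times Z\to Z$. So $\mathcal K$ is a strong promonad.

The assignment $\mathsf{Op}\mapsto q$ extends to $\theta:\mathcal A\to\mathcal K$. Put $h(a)=\theta(a)_1(p)$. Then $h(\mathrm{id})=p$ and $h(a;b)=\theta(a)_1(h(b))$, which gives (4) and (5). ∎

**Proof of Lemma 6.4.** (1) Simple terms denote total maps. Use structural induction. In a handling command only the argument is affected, and every case except `rd` follows from the laws of binding. For `rd`, let $t$ be the total map being substituted. The chain rule and (2) give

$$\mathsf R[(t\times\mathrm{id});g]((u,x),w)=\bigl((u',x')\leftarrow\mathsf R[g]((t(u),x),w)\mid(\mathsf R[t](u,u'),x')\bigr).$$

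Since $\mathsf R[t]$ is total, projecting to the last component discards it. Hence $\partial_x$ commutes with substitution of $t$.

(2) Each one-step context is interpreted by first binding its hole. For sums, tuples and `rd`, commute the pure bindings to bring the hole to the front. Associativity of binding extends this to all contexts. ∎

## C Proofs for Section 7 (Soundness and Adequacy)

**Proof of Theorem 7.1.** By compositionality we only need to consider redexes. Definition 6.3 covers primitives and sums. Totality of values covers projections, and Lemma 6.4(1) covers both `let` rules. It remains to prove, for open arguments as well, that

$$[\![W.\mathcal R_V(x.N)]\!]=(x\leftarrow[\![V]\!]\mid\partial_x[\![N]\!]\cdot[\![W]\!]),\tag{7}$$

$$[\![\mathcal{RH}^T_H(\vec y.S)]\!]=[\![T]\!];h_H([\![S]\!]).\tag{8}$$

We use induction on weight. By Appendix A, the hypothesis applies to every recursive call.

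*Proof of (7).* The clauses of Definition 4.1 other than the last transcribe the following identities:

$$\begin{aligned}
\partial_xx\cdot w&=w,\qquad\partial_xy\cdot w=\partial_x[\![\mathsf c]\!]\cdot w=0,\\
\partial_x\,k(f)\cdot w&=(y\leftarrow\mathsf R[k](f,w)\mid\partial_xf\cdot y),\\
\partial_x(f+g)\cdot w&=\partial_xf\cdot w+\partial_xg\cdot w,\\
\partial_x\langle\vec f\rangle\cdot\vec w&=\textstyle\sum_i\partial_xf_i\cdot w_i,\\
\partial_x\,\pi_i(f)\cdot w&=(y\leftarrow f\mid\partial_xf\cdot\iota_iw),\\
\partial_x(y\leftarrow f\mid g)\cdot w&=\bigl(y\leftarrow f\mid\partial_xg\cdot w+(y'\leftarrow\partial_yg\cdot w\mid\partial_xf\cdot y')\bigr).
\end{aligned}$$

The first five lines are components of the axioms in §5.1. For constants, use the chain rule, $\mathsf R[!]=\mathsf R[0]=0$, and totality of $\mathsf R[[\![\mathsf c]\!]]$. For the last line, the chain rule and (1) give

$$\mathsf R[\langle f,\mathrm{id}\rangle;g](u,w)=\bigl(y\leftarrow f(u),\ (y',u')\leftarrow\mathsf R[g]((y,u),w)\mid u'+\mathsf R[f](u,y')\bigr).$$

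Take the $x$-component, and split the binding of $\mathsf R[g]$ into two copies.

In the last clause of Definition 4.1, the hypothesis for the inner call shows that the old and new bodies have the same denotation. The hypothesis for the outer call then gives (7).

*Proof of (8).* Write $h=h_H$. Equations (4) and (1) give

$$h(\langle f,\mathrm{id}\rangle;b)(\vec y)=\bigl(u\leftarrow f(\vec y),\ (w,\vec y\,')\leftarrow h(b)(u,\vec y)\mid\vec y\,'+\mathsf R[f](\vec y,w)\bigr).\tag{9}$$

In each case below we substitute $[\![T]\!]$ for $\vec y$, using Lemma 6.4(1).

**Case (h1).** By (4), $h(\pi_i)(\vec y)=(u\leftarrow p(y_i)\mid\iota_iu)$. This is the denotation of (h1).

**Cases (h2) and (h4).** The handled command is replaced by one with the same denotation. This follows from Lemma 6.4(1) in (h2), and from the hypothesis for the inner call in (h4). Apply the hypothesis to the new command.

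**Case (h3).** Put $b=[\![\mathcal F^c[\lfloor u\rfloor]]\!]$. By Lemma 6.4(2), $[\![S]\!]=\langle\pi_i,\mathrm{id}\rangle;\mathrm{first}(\mathsf{Op});b$. Equations (9) and (5) give

$$h([\![S]\!])(\vec y)=\bigl((u,r)\leftarrow q^{\mathrm f}(y_i),\ (w,\vec y\,')\leftarrow h(b)(u,\vec y),\ s\leftarrow q^{\mathrm b}(w,r)\mid\vec y\,'+\iota_is\bigr).$$

By the hypothesis for the recursive call, this is the denotation of (h3).

**Case (h5).** Put $f=[\![M]\!]$ and $b=[\![\mathcal F^t[u]]\!]$. By Lemma 6.4(2), $[\![S]\!]=\langle f,\mathrm{id}\rangle;b$. By the hypothesis, (h5) denotes the right-hand side of (9) with its final expression replaced by $\langle y'_i+\partial_{y_i}f\cdot w\rangle_{i=1}^m$.

If $m\ge1$, merging the $m$ copies of $\mathsf R[f](\vec y,w)$ recovers (9). If $m=0$, the final expression of (9) is a map into $1$ with restriction $\overline f\times\mathrm{id}$. It therefore equals $(u'\leftarrow f\mid\langle\rangle)$. Merging $u'\leftarrow f$ with the earlier $u\leftarrow f$ leaves the empty tuple, as required. ∎

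**Proof of Theorem 7.2.** The backward implication follows from soundness. Suppose $[\![P]\!]=\mathrm{arr}(v)$. Reduce $P$ to a command $P'$ of one of the three forms in Proposition 4.5. By soundness, $[\![P']\!]=\mathrm{arr}(v)$.

- If $P'=\mathcal F^c[\mathsf{Op}(V)]$, then $[\![P']\!]=[\![V]\!];\mathsf{Op};b$ for some $b$, by Lemma 6.4(2). This contradicts Lemma 6.1(2).
- If $P'=\mathcal F^t[\mathcal E[\mathsf f(V)]]$ with $\mathrm{Ev}(\mathsf f,V)$ undefined, then likewise $[\![P']\!]=([\![V]\!];[\![\mathsf f]\!]);b$. By Lemma 6.1(3), $[\![V]\!];[\![\mathsf f]\!]$ is total. This contradicts Definition 6.3(2).

Hence $P'=\lfloor V\rfloor$, and $[\![V]\!]=v$ by Lemma 6.1(1). ∎

**Proof of Proposition 7.4.** If $\mathrm{Ev}(\mathsf f,V)$ is undefined, then $\mathsf f(V)$ is irreducible and is not a value. No point is related to it, so (6) fails.

Suppose $\mathrm{Ev}$ is everywhere defined, so that no term is blocked. The point $c$ is used only in the clause for variables of $\Gamma$. Hence $[\![M]\!](c)=[\![M[\sigma]]\!]$ and $[\![P]\!](c)=[\![P[\sigma]]\!]$. By Lemma 6.4(1), it suffices to prove $[\![M]\!]\triangleleft M$ and $[\![P]\!]\blacktriangleleft P$ for closed $M$ and $P$.

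The first claim follows from Proposition 4.5 and soundness. For the second, use induction on weight. If $P\to^*\lfloor V\rfloor$, soundness gives the first clause of Definition 7.3. Otherwise $P\to^*\mathcal F^c[\mathsf{Op}(V)]$, and $[\![P]\!]=[\![V]\!];\mathsf{Op};b$ with $b=[\![\mathcal F^c[\lfloor u\rfloor]]\!]$.

For each closed value $W$, the command $\mathcal F^c[\lfloor W\rfloor]$ denotes $[\![W]\!];b$. It has smaller weight than $P$, since an operation has been replaced by nodes of rank $0$. The induction hypothesis gives the second clause. ∎
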